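# The Memory Cost of Tracking Changing Probabilities over an Open-Ended Set of Items

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor reads a stream of $T$ items from a huge set. It assigns probabilities before each item arrives, and it keeps only $b$ bits between rounds. We compare its log-loss with that of the best changing model that singles out at most $k$ items at a time, treats the others as noise, and sets an item's weight at most $M$ times in all. Once $b$ exceeds $k$ by a polylogarithmic factor, we show that the best possible regret is

$$M+\sqrt{kMT/b},$$

up to polylogarithmic factors. The upper bound holds for every stream, alphabet size and noise distribution. The lower bound holds for every $b$-bit predictor when the noise is uniform on a large alphabet. In that case a randomized sparse moving average attains the bound, while every deterministic one of bounded size has regret linear in $T$. The main tool is a short rule for deciding which items to forget.

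## 1 Introduction

A learner that runs for a long time meets more items than it can remember. Most are noise. A few recur often enough to be worth predicting, and which few they are changes over time.

Madani [15] formulated this task as open-ended probabilistic prediction with bounded space. He proposed several *sparse moving averages* (SMAs) for it: sparse EMA, Qs and DYAL. He analyzed their estimates of a single stationary probability and compared them in experiments. The basic question of the setting was left open: **how much prediction quality does bounded memory cost?**

Estimating the probability of an item already in memory is well understood. The difficulty peculiar to this task is choosing which items to hold. A natural plan is to count approximately and keep the frequent items. But $b$ bits cannot estimate even the largest count to within $o(T/b)$, by the disjointness argument of [1] with each element repeated. This suggests that bounded memory costs a fixed amount in every round, for ever.

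We show that prediction is much cheaper than counting. Against a fixed model, each salient item costs about $\sqrt{T/b}$, whatever else the stream contains. Our results are as follows.

- **(An SMA with optimal regret.)** When item names are plentiful, a randomized SMA has regret $\tilde O(M+\sqrt{kMT/b})$ on every stream. A change to one item counts once in $M$, however many other items are tracked (Theorem 1).
- **(Any background.)** The same rate is attainable for every alphabet size and noise distribution (Theorem 2). Here a frequent item may be worth nothing, so counting hits does not suffice.
- **(Optimality.)** No $b$-bit predictor does better in the setting of Theorem 1 (Theorem 3). Deterministic SMAs with $m$ entries have regret $\Omega(kT/m)$ (Proposition 1).

The idea is to forget an item only when the items that push it out have already paid for the loss. The predictor never needs to find out which items the best model uses.

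Section 2 gives the setting and Section 3 two standard subroutines. Section 4 presents the forgetting rule, and Sections 5 and 6 build predictors from it. Section 7 has the lower bounds and Section 8 discusses earlier work. All proofs are in the appendices.

## 2 Preliminaries: Setting, Notation, and Evaluation

### 2.1 Semi-Distributions and Noise

Items come from a finite set $\mathcal I$ with a known *background* distribution $\mu$, where $\mu(i)\ge 1/N$ for all $i$.

As in [15], a *semi-distribution* (SD) $P$ gives items nonnegative probabilities (PRs) with sum at most 1. Its unallocated mass is $u(P):=1-\sum_iP(i)$. We spread this mass according to the background:

$$\bar P:=P+u(P)\,\mu .$$

In the **open-ended case**, $\mu$ is uniform on $N\ge T^4$ names. An item outside the support of $P$ then costs $-\ln u(P)+\ln N$. So the noise mass is scored, as in [15], but the loss is plain log-loss and needs no referee.

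### 2.2 Predictors and Comparators

A *$b$-bit predictor* keeps a state of $b$ bits between rounds. In round $t$ it outputs a distribution $Q_t$ determined by its state, observes $o_t$, and updates the state, possibly using fresh random bits. It knows $T$ and $\mu$. We call it an SMA if every $Q_t$ is the completion of an explicitly stored SD.

The stream $o_1,\dots,o_T$ is arbitrary, but is fixed before the random bits are drawn. Throughout, $T$ exceeds an absolute constant, and $\tilde O$ hides powers of $\ln(NT)$.

A *comparator* is a sequence of SDs $P_1,\dots,P_T$ with $u(P_t)>0$. It may depend on the whole stream. The *regret* is

$$\sum_{t=1}^T\ln\frac{\bar P_t(o_t)}{Q_t(o_t)} .$$

If the items are drawn independently with $o_t\sim\bar P_t$, its expectation is $\sum_t\mathbb E\,\mathrm{KL}(\bar P_t\|Q_t)$.

A *run* is a maximal interval on which the weight of one item is positive and constant. A **$(k,M)$-comparator** has supports of size at most $k$ and at most $M$ runs in all, where $M\ge1$. We use two notions of weight:

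- the **PR** $P_t(i)$, under which a new item can take mass from the noise and leave the other items unchanged;
- the **odds** $P_t(i)/u(P_t)$, under which a new item can take mass from everything else in proportion.

A comparator with $K$ stable periods, as in the idealized streams of [15], is a $(k,kK)$-comparator in both senses.

## 3 Mixing and Tracking

We use log-loss and the *rate loss* $\phi(q,x):=q-x\ln q$, for a rate $q>0$ and $x\in\{0,1\}$.

Both losses are mixable [25]. This means that weighted predictions can be combined into one whose $e^{-\text{loss}}$ is at least the weighted average of theirs, for every outcome. For log-loss, average the distributions. For rate loss, let $a$ be the weighted average of $e^{-q}$ and predict $-\ln a$. The case $x=1$ follows from the concavity of $-a\ln a$.

**Mix** combines experts that are each awake on an interval of rounds. One expert, the *default*, is always awake and starts with weight $T^3$. The others start with weight 1. Mix outputs the combined prediction of the awake experts and then updates each of them by

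$$W_e\leftarrow\big\lfloor W_e\exp(\text{loss of Mix}-\text{loss of }e)\big\rfloor+1 .$$

This is an integer form of specialists [9] with fixed share [12].

**Lemma 1.** *Suppose there are at most $T$ rounds and at most $T/2$ experts are awake at once.*

1. *On any interval, the regret of Mix against an expert awake throughout it is at most $4\ln T$.*
2. *On any initial interval, its regret against the default is at most $1/T$.*

A **tracker** predicts a binary sequence. It is the Mix of a constant default, one base learner started in the first round, and one base learner for each dyadic interval of length at most $T$, as in [11].

For log-loss the base learner is Laplace's rule. For rate loss, in its $t$-th round it predicts $(1+\text{number of earlier ones})/t$.

**Lemma 2.** *A tracker stores $O(\ln T)$ integers of $O(\ln T)$ bits. Its regret against any constant prediction is $O(\ln^2T)$ on every interval, and at most $6\ln T$ on every initial interval.*

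## 4 The Sieve: Deciding What to Forget

A **sieve** has a depth $L\ge1$ and a width $w\ge1$. Certain rounds are *candidates*. A candidate $s$ has the item $o_s$ and a *level* $\lambda_s(t)\in\{0,\dots,L\}$ for $t\ge s$. The level starts at 0 and never decreases. Candidates and levels are supplied by the application and must not depend on the sieve's own coins.

The sieve stores *tokens* for some of the candidates.

```
SieveUpdate(t)    // after observing the item of round t
    Update the level of every token.
    If t is a candidate: with probability 2^(-L), add a token for t.
    Delete, all at once, every outranked token.
```

A token is *present* in round $t$ if it is stored just before that round's deletion step.

To decide whether $s$ is **outranked** in round $t$, look at the present tokens that are younger than $s$ and have level at least $\lambda_s(t)$. Then $s$ is outranked if these include a token of the same item, or tokens of $w$ different items. For $w=1$, any younger token of equal or higher level suffices.

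Let $\tau(s)$ be the first round in which $s$ is outranked, or $\infty$ if there is none. This makes sense whether or not $s$ was sampled. Given a last round $z$, call a candidate $s\le z$ a **winner** if

$$\lambda_s\big(\min(\tau(s),z)\big)=L.$$

Tokens are deleted only by younger tokens. So sampling a candidate has no effect on whether it wins, which gives part 2 below.

**Lemma 3.**

1. *After every round the sieve holds at most $w(L+1)$ tokens.*
2. *For each $s$, let $A_s$ be an event determined by the coins before round $s$. Then*

$$\mathbb E\,\#\{\text{winners }s\text{ with }A_s\}=2^L\,\mathbb E\,\#\{\text{sampled winners }s\text{ with }A_s\}.$$

## 5 The Sieve SMA

This section treats the open-ended case.

### 5.1 Misses Are Paid for by Other Items

In a *counting sieve* every round is a candidate, and

$$\lambda_s(t):=\min\big(L,\lfloor\log_2(\text{occurrences of }o_s\text{ in }[s,t])\rfloor\big).$$

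A round is a *hit* if its item has a token when the round begins, and a *miss* otherwise.

**Lemma 4.** *Fix an item $i$, an interval $I$, and a set $S$ of at most $w/2$ items. Let $Y$ count the rounds $t\in I$ with $o_t\notin S$ that are hits or are sampled. Then the expected number of misses of $i$ in $I$ is at most*

$$\frac6w\,\mathbb EY+2^{L+1}.$$

We will take $S$ to contain the comparator's items. Hits outside $S$ are then rounds in which we beat the comparator, and they cancel the misses.

### 5.2 The Predictor

Given $m$, the **Sieve SMA** runs one counting sieve of width $36m$ for each $L=1,\dots,\lceil\log_2T\rceil$. Its *pool* is the set of items that have a token in some sieve.

When an item enters the pool it gets a fresh rate-loss tracker for the event $o_t=i$, with default rate $T^{-2}$. The tracker is discarded when the item leaves. One more such tracker, indexed by $\varnothing$, follows the event that $o_t$ is outside the pool.

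Let $q_t(\cdot)$ be the rates of these trackers and $Z_t$ their sum. The SMA gives each pool item the PR $q_t(i)/Z_t$ and leaves $q_t(\varnothing)/Z_t$ unallocated.

**Theorem 1.** *In the open-ended case the Sieve SMA stores $O(m\ln^2T)$ items and $O(m\ln^3T\ln N)$ bits. For every stream, every $k\le m$, and every $(k,M)$-comparator in the PR sense, its expected regret is*

$$O\Big(\big(M+\sqrt{kMT/m}\big)\ln N+M\ln^2T\Big).$$

The predictor is not told $k$ or $M$.

## 6 Stacked Sieves: Any Background

In the open-ended case every hit is worth about $\ln N$. In general an item is worth holding only to the extent that it occurs more often than the background predicts, and that margin can be tiny.

We therefore rank tokens by how much they improve on an existing predictor. One such sieve removes a fixed fraction of that predictor's regret, down to a floor. Stacking sieves brings the regret down to that floor.

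### 6.1 One Salient Item: the Spike Predictor

Let $C\subseteq\mathcal I$ have at least two items, since a single item needs no predictor. Let $\nu:=\mu(\cdot\mid C)$, and consider a stream over $C$ of length at most $T$. Put

$$\Lambda:=\ln N+12\ln T.$$

The expert *Repeat* gives probability 1 to the previous item, and predicts $\nu$ in the first round. Every Mix in this subsection has default $\nu$.

Fix $L$. Stage 0 is the Mix of $\nu$ and Repeat. Given stage $j$, with predictions $F_t$, we build stage $j+1$ from a sieve of width 1 with fresh coins.

- The candidates are the first round and the rounds with $o_s\ne o_{s-1}$.
- A candidate $s$ with item $i$ defines an expert from round $s+1$ on. It predicts the event $o_t=i$ by Laplace's rule, and spreads the remaining mass over $C\setminus\{i\}$ in proportion to $\nu$.
- Its *gain* is the loss of $F$ minus its own loss since round $s+1$. We record the gain with each increment rounded down to a multiple of $1/T$.
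- Its level is the largest $\lambda\le L$ such that the recorded gain has at some time been at least $(2^\lambda-1)\Lambda$.

Stage $j+1$ is the Mix of $\nu$, Repeat, $F$, and the experts of the stored tokens.

For each $L=1,\dots,\lceil\log_2T\rceil$ we run $\lceil(L+4)\ln T\rceil$ stages after stage 0. **Spike** is the Mix of $\nu$ and these last stages. It stores $O(\ln^4T)$ tokens and weights, each of $O(\ln(NT))$ bits.

**Lemma 5.** *Fix an interval $I$, an item $i\in C$, and $p\in[0,1]$. Let $n$ count the rounds of $I$ with $o_t\ne i$. The expected regret of Spike on $I$ against $p\delta_i+(1-p)\nu$ is*

$$O\big(\Lambda\ln T\,\sqrt{n+1}\big).$$

Only the *other* items count towards $n$. Splitting the alphabet into $m$ random classes therefore divides $n$ by $m$ in expectation.

### 6.2 Many Salient Items

Suppose we have a map $f$ from items to bit strings of a fixed length, and a predictor for each class $f^{-1}(y)$. The *tree of $f$* predicts the bits of $f(o_t)$ in order, and then predicts $o_t$ with the predictor of its class.

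Each internal node uses a log-loss tracker whose default is the conditional law of the next bit under $\mu$. Nodes with an empty branch need no prediction. Each node and each class sees only the rounds whose item belongs to it.

Let $m\le2T$ be a power of two, and let $D$ be the least power of two with $D\ge4\log_2T$. Draw independently:

- a $D$-wise independent hash function $h$ with $m$ values;
- pairwise independent hash functions $f_1,\dots,f_D$, each with $D^2$ values.

For each class $C$ of $h$, form the trees of $f_1,\dots,f_D$ on $C$, with Spike predictors at their leaves. Combine these trees by Mix, with default $\mu(\cdot\mid C)$. The final predictor is the tree of $h$ with these mixtures at its leaves.

**Theorem 2.** *For any background, this predictor uses $O(m\ln^8(NT))$ bits. For every stream, every $k\le m$, and every $(k,M)$-comparator in the odds sense, its expected regret is*

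$$O\Big(\big(M+\sqrt{kMT/m}\big)\ln^4(NT)\Big).$$

This predictor keeps a separate noise mass for each hash class, so it is not an SMA in the strict sense of Section 2.

## 7 Lower Bounds and the Trade-off

**Theorem 3.** *In the open-ended case, let $k\le M\le T$ and $b\ge k\log_2N$. For every $b$-bit predictor there are a stream and a comparator, which is a $(k,M)$-comparator in both senses, with expected regret*

$$\Omega\Big(\big(M+\sqrt{kMT/b}\big)\ln N\Big).$$

The theorem places no restriction on how the predictor represents its state or its output. Taking the largest admissible $m$ in Theorems 1 and 2 gives the trade-off.

**Corollary 1.** *Let $k\le M\le T$ and $b\ge c_0k\ln^8(NT)$, for a suitable absolute constant $c_0$. In the open-ended case, the minimax expected regret of $b$-bit predictors against $(k,M)$-comparators of either kind is*

$$\tilde\Theta\big(M+\sqrt{kMT/b}\big).$$

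*For odds comparators, the upper bound holds for every background.*

For SMAs, randomness is necessary. The next bound uses the paging adversary of [23]. It applies to every SMA of [15] that is pruned to at most $m$ entries.

**Proposition 1.** *Let $\mu$ be uniform on $N\ge2m+2$ items, and let $k\le m$. Every deterministic SMA with supports of size at most $m$ has, on some stream, regret at least*

$$\frac{kT}{m+1}\Big(\ln\frac{N}{2m+2}-1\Big)$$

*against a fixed SD on $k$ items.*

On an unbounded stream we can restart the predictor of Theorem 2 every $T$ rounds. With $m$ of order $k$ and $T\ge k$, its excess loss per round against a fixed comparator is $\tilde O(\sqrt{k/T})$. So an excess of $\varepsilon$ per round needs only $k\,\mathrm{polylog}(N/\varepsilon)$ bits. For large $N$, a deterministic SMA needs $\Omega(k/\varepsilon)$ entries.

## 8 Related Work

**Changing distributions.** Coding for piecewise-stationary sources is classical [22]. Mattern [16] bounds the regret of EMA against such sources. These methods keep statistics for every symbol, and their bounds grow polynomially with the alphabet size. Mazzetto [17] allows drift and infinite support, but does not bound memory. The combination of change, an open-ended alphabet and bounded space is due to Madani [15]. We know of no earlier memory–regret trade-off for it.

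**Experts with bounded memory.** This is the closest line of work. With $n$ experts, bounded losses and space $b$, the optimal regret is $\tilde\Theta(\sqrt{nT/b})$ for $\mathrm{polylog}(nT)\le b\le n$. The lower bound is due to Srinivas et al. [24], and the upper bound to Peng and Rubinstein [20], following Peng and Zhang [21]. Braverman et al. [4] obtain interval regret in polylogarithmic space.

In our problem $n\ge N$ already for $k=1$, so these upper bounds are vacuous in the open-ended case. Our bounds depend on $N$ only through logarithms.

We take from [20, 21] the method of asking what would have happened had the best expert been sampled at a given time. In [21], age already decides who may evict whom. Splitting experts into groups to use extra memory appears in [20], which also explains why interference between sampling and eviction is the main obstacle. Our contributions are the level-based eviction rule, the charging of each eviction to gains actually collected, and the resulting stacking argument.

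**Streaming.** Misra and Gries [18] find frequent items with count error about $T/m$ using $m$ entries. Sampling an occurrence and then counting its item is sample-and-hold [7], and related competitions between samples appear in [5]. Keeping only entries that no younger entry dominates is familiar from sliding-window sampling [2].

The hard streams of Theorem 3 are a many-needle version of the needle problem (see [14]), and we use the disjointness bounds of [6, 10]. The stacking in Section 6 resembles online boosting [3], and the two-level hashing is that of [8].

## 9 Summary and Future Directions

We determined, up to logarithmic factors, what bounded memory costs when tracking changing probabilities over an open-ended set. Memory nearly proportional to the number of salient items already gives regret $\tilde O(M+\sqrt{MT})$. Further memory helps at a square-root rate.

Several limits remain. The logarithmic factors in Theorem 2 are large, and we have neither optimized running time nor run experiments. The bounds hold in expectation, for streams fixed in advance. The lower bound concerns a large uniform background, and particular backgrounds may be easier. A natural next step is to let many context-specific predictors share one memory budget, as the Prediction Games application of [15] would require.

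## A Proofs for the Subroutines

**Proof of Lemma 1.** By mixability, the multiplicative step does not increase the total awake weight. New experts and the added ones contribute at most $T$ per round. So the total never exceeds $T^3+T^2\le T^4$.

Since $\lfloor x\rfloor+1\ge x$, over an interval an awake expert's weight is multiplied by at least $e^R$, where $R$ is the regret against it. Every weight is at least 1, which gives part 1. The default starts at $T^3$, so on an initial interval $R\le\ln(1+1/T)\le1/T$. ∎

**Proof of Lemma 2.** Laplace's rule has regret at most $\ln(T+1)$.

For rate loss, let $n_t$ be the number of ones through round $t$. The rate $n_t/t$ minimizes the loss on the first $t$ rounds. By the be-the-leader lemma [13], playing it in round $t$ has nonpositive regret. Our learner plays this rate when $x_t=1$, and loses $1/t$ more when $x_t=0$. So its regret is at most $1+\ln T$.

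Both bounds are at most $2\ln T$. Lemma 1 then gives $6\ln T$ on initial intervals and on dyadic intervals. Every interval is a disjoint union of $O(\ln T)$ dyadic ones, and $O(\ln T)$ experts are awake at once. ∎

**Proof of Lemma 3.** Two surviving tokens of one level have different items, since otherwise the older was outranked. If $w+1$ tokens of one level survived, the oldest would have been outranked by the others. This proves part 1.

Whether a token is deleted depends only on levels and on younger tokens. By induction on $t$, the present tokens younger than $s$ are therefore determined by the coins after $s$. The same holds for $\tau(s)$ and for the event that $s$ wins. Hence the event "$s$ wins and $A_s$ holds" is independent of the coin of $s$. Summing over $s$ proves part 2. ∎

## B Proofs for the Sieve SMA

### B.1 Proof of Lemma 4

Let $z$ be the last round of $I$.

**Claim.** *Let $s\in I$ have $o_s=i$ and $\tau(s)<z$, and put $\lambda:=\lambda_s(\tau(s))$. There is $t'\in[\tau(s),z]$ such that $i$ has no miss in $(\tau(s),t']$, and either $t'=z$ or $(s,t']$ contains at least $w2^\lambda/2$ rounds counted by $Y$.*

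If $s$ is outranked by $w$ different items, take $t'=\tau(s)$. Otherwise it is outranked by a younger token $s_1$ of item $i$, of level at least $\lambda$. That token prevents misses of $i$ in $(\tau(s),\tau(s_1)]$. If $\tau(s_1)\ge z$, take $t'=z$. If not, repeat with $s_1$. Birth times increase, so the process ends.

If it ends with $t'<z$, then in round $t'$ there are $w$ present tokens with different items, all born after $s$ and all of level at least $\lambda$. At least $w/2$ of these items lie outside $S$. Each has occurred at least $2^\lambda$ times from its token's birth through round $t'$. The first of those occurrences was sampled and the others were hits. This proves the claim.

Now walk through the misses of $i$ in $I$, starting at the first. At a miss $s$ there are three cases.

- If $s$ is a winner, count it and go to the next miss.
- If $s$ is not a winner and $\tau(s)\ge z$, then $i$ occurs fewer than $2^L$ times in $[s,z]$. Stop.
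- Otherwise the claim applies with $\lambda<L$. The interval $[s,t']$ contains fewer than $2^{\lambda+1}\le2^L$ misses of $i$. Go to the first miss after $t'$.

The intervals of the third case are disjoint. Unless one ends at $z$, its misses number at most $4/w$ times its contribution to $Y$. Let $V$ be the number of misses of $i$ in $I$ that are winners. Then

$$\#\text{misses}\le V+4Y/w+2^L.$$

Let $V'$ count the sampled ones among these $V$ winners. Such a winner $s$ has a real token, so $i$ has no miss in $(s,\tau(s)]$. Unless $s$ is the last of them, the claim applies with $\lambda=L$, and its interval $(s,t']$ ends before the next one. These intervals are disjoint, so

$$V'\le1+\frac{2Y}{w2^L}.$$

Whether $s$ is a miss is determined by the coins before $s$. Lemma 3 gives $\mathbb EV=2^L\mathbb EV'\le2^L+2\mathbb EY/w$, and the lemma follows. ∎

### B.2 Proof of Theorem 1

The space bounds follow from Lemmas 2 and 3. Hits and misses now refer to the whole pool. Let $X$ count the misses with $P_t(o_t)>0$, and let $H$ count the hits with $P_t(o_t)=0$.

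**Step 1: from log-loss to rate loss.** Let $y_t=o_t$ on a hit and $y_t=\varnothing$ on a miss. Since $\ln Z_t\le Z_t-1$, our loss in round $t$ is at most

$$\sum_{j\in\text{pool}\cup\{\varnothing\}}\phi\big(q_t(j),\mathbf 1[y_t=j]\big)-1+\mathbf 1[y_t=\varnothing]\ln N. \tag{1}$$

Put $\epsilon:=T^{-2}$. Define reference rates $r_t(i):=P_t(i)+\epsilon$ and $r_t(\varnothing):=u(P_t)+\epsilon$.

The pool has fewer than $T$ items, so the reference rates of the pool and $\varnothing$ sum to at most $1+1/T$. With $r_t$ in place of $q_t$, expression (1) is thus at most

$$1/T-\ln r_t(y_t)+\mathbf 1[y_t=\varnothing]\ln N.$$

Recall that $\epsilon\ge1/N$ and $\ln(1/\epsilon)\le\frac12\ln N$. Apart from the term $1/T$, this quantity exceeds the comparator's loss by at most the following amounts.

| | $P_t(o_t)>0$ | $P_t(o_t)=0$ |
|---|---|---|
| hit | $0$ | $-\frac12\ln N$ |
| miss | $\frac32\ln N$ | $0$ |

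**Step 2: the trackers.** Cut each tracker's lifetime into maximal pieces on which its reference rate is constant.

- A piece of an item's tracker that is not the first begins when $P_t(i)$ changes. There are at most $2M$ such pieces. The tracker of $\varnothing$ has at most $2M+1$ pieces. Each of these costs $O(\ln^2T)$.
- A first piece with $P_t(i)=0$ has the default as its reference, and costs at most $1/T$. There are at most $T$ of them.
- A first piece with $P_t(i)>0$, beginning in round $t$, follows a miss of $i$ in round $t-1$. Either that miss is counted by $X$, or a run of $i$ begins at $t$. So there are at most $X+M$ such pieces. Each costs at most $6\ln T\le\frac32\ln N$.

Together with Step 1, this gives

$$\text{regret}\le\big(3X-\tfrac12H\big)\ln N+O(M\ln^2T). \tag{2}$$

**Step 3: the misses.** Cut time greedily into maximal phases in which the supports of the $P_t$ have a union of size at most $2k$.

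If a phase $[a,z]$ is not the last, more than $k$ runs begin in $(a,z+1]$. So there are at most $M/k$ cuts. Each cut splits at most $k$ runs, which leaves at most $2M$ pieces of runs.

Fix one sieve, of depth $L$. Every miss of the pool is a miss of this sieve. Apply Lemma 4 to each piece, with $S$ the union of the supports in its phase. A round counted by $Y$ is either counted by $H$ or sampled by this sieve. Each round lies in at most $k$ pieces. Since $w=36m$,

$$\mathbb EX\le\frac{k}{6m}\big(\mathbb EH+T2^{-L}\big)+4M2^L.$$

As $k\le m$, the coefficient of $\mathbb EH$ is nonpositive after substitution in (2). The expected regret is therefore at most

$$\Big(\frac{kT}{2m2^L}+12M2^L\Big)\ln N+O(M\ln^2T).$$

Choose $L$ with $2^L$ within a factor 2 of $\max\big(2,\sqrt{kT/(mM)}\big)$. ∎

## C Proofs for Stacked Sieves

### C.1 Proof of Lemma 5

Fix $L$. Let $P:=p\delta_i+(1-p)\nu$, and let $z$ be the last round of $I$.

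Condition on the coins of stages up to $j$. This fixes the predictions $F$ of stage $j$, and all levels of the next sieve. Let $R$ be the regret of $F$ against $P$ on $I$. Let $\Gamma$ be the loss of $F$ on $I$ minus the loss of stage $j+1$ on $I$. We bound $R$ in terms of $\mathbb E\Gamma$.

**Step 1: two bounds on the regret of $F$.**

(a) *If an interval has no candidate with item $i$, except possibly its first round, then $F$ has regret at most $\Lambda$ on it.*

Such an interval is a possibly empty string of $i$'s followed by items other than $i$. Apply Lemma 1 three times.

- On the first $i$, compare with $\nu$, which loses at most $\ln N$.
- On the remaining $i$'s, compare with Repeat, which loses nothing.
- On the rest, compare with $\nu$, which is at least $P$ on those items.

The total is at most $\ln N+12\ln T$.

(b) *If $s$ is a candidate with item $i$ and $\lambda:=\lambda_s(t)<L$, then $F$ has regret at most $2^{\lambda+1}\Lambda$ on $[s,t]$.*

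Round $s$ costs at most $\ln N+4\ln T$. On $(s,t]$ the expert of $s$ has regret at most $\ln(T+1)$ against $P$, because both are proportional to $\nu$ away from $i$. The expert's true gain exceeds its recorded gain by at most 1. The recorded gain is below $(2^{\lambda+1}-1)\Lambda$. Adding these terms gives (b).

**Step 2: collecting gains.** Suppose a token born at $s\in I$ is present in a round $t\le z$, with level at least $\lambda$. Then on some initial part of $(s,t]$, possibly empty, its expert is awake and gains at least $(2^\lambda-1)\Lambda$. Call this part a *certificate of value $2^\lambda\Lambda$*.

Take $r$ disjoint certificates from distinct tokens. Apply Lemma 1 with those experts on their certificates, and with $F$ on the at most $r+1$ intervals that remain. This gives

$$\Gamma\ge\sum\text{values}-r\Lambda-(2r+1)\,4\ln T\ge\sum\text{values}-(2r+1)\Lambda .$$

Let $G$ be the number of tokens born in $I$. Since $r\le G$, every such family, including the empty one, has total value at most

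$$Y:=\Gamma+(2G+1)\Lambda. \tag{3}$$

**Step 3: the walk.** By (a), the part of $I$ before the first candidate with item $i$ costs at most $\Lambda$. At a candidate $s$ with item $i$ there are three cases.

- If $s$ is a winner, go to the next candidate with item $i$. By (a) this costs at most $\Lambda$.
- If $s$ is not a winner and $\tau(s)\ge z$, stop. By (b) the rest of $I$ costs at most $2^L\Lambda$.
- Otherwise let $\lambda:=\lambda_s(\tau(s))<L$, and go to the first candidate with item $i$ after $\tau(s)$. By (b) and (a) this costs at most $3\cdot2^\lambda\Lambda$. The token that outranks $s$ gives a certificate of value $2^\lambda\Lambda$ inside $(s,\tau(s)]$.

If there is no next candidate, the step runs to the end of $I$.

The certificates of the third case are disjoint and come from distinct tokens. Let $V$ count the winners in $I$ with item $i$. By (3),

$$R\le2^{L+1}\Lambda+3Y+\Lambda V.$$

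Let $V'$ count the sampled ones among these winners. Each gives a certificate of value $2^L\Lambda$. At most $L+1$ tokens are awake in any round. Since certificates are intervals, they can be split into $L+1$ families of disjoint ones. So $2^L\Lambda V'\le(L+1)Y$.

By Lemma 3, $\Lambda\,\mathbb EV=2^L\Lambda\,\mathbb EV'\le(L+1)\mathbb EY$. Hence

$$R\le2^{L+1}\Lambda+(L+4)\,\mathbb EY. \tag{4}$$

**Step 4: stacking.** Except in the first round of $I$, a candidate with item $i$ immediately follows another item in $I$. So $I$ has at most $2n+1$ candidates, and $\mathbb EG\le2^{-L}(2n+1)$. Put

$$E_0:=2^{L+1}\Lambda+(L+4)\big(2^{1-L}(2n+1)+1\big)\Lambda .$$

Then (3) and (4) give $\mathbb E\Gamma\ge(R-E_0)/(L+4)$.

The regret of stage $j+1$ on $I$ is $R-\Gamma$. Let $R_j$ be the expected regret of stage $j$ on $I$. Removing the conditioning gives

$$R_{j+1}-E_0\le\Big(1-\frac1{L+4}\Big)(R_j-E_0).$$

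Applying (a) to single rounds shows $R_0\le T\Lambda$. So the last stage has expected regret at most $E_0+\Lambda$.

Choose $L$ with $2^L$ within a factor 2 of $\sqrt{n+1}$. Then $E_0=O(\Lambda\ln T\sqrt{n+1})$. The outer Mix adds at most $4\ln T$. ∎

### C.2 Proof of Theorem 2

There are at most $mD^3$ Spike predictors and $O(mD^3)$ trackers. The hash functions take $O(D\ln(NT))$ bits. This gives the space bound.

**Step 1: the hash functions.** Let $S_t$ be the support of $P_t$. Call the hash functions *good* if, for every $t$ and every class $C$ of $h$, we have $|S_t\cap C|<D$ and some $f_r$ is injective on $S_t\cap C$.

For one $t$, the first condition fails with probability at most

$$m\binom kD m^{-D}\le m/D!\le m2^{-D}.$$

Each $f_r$ fails to be injective on a given set of fewer than $D$ items with probability at most $1/2$. At most $k$ classes meet $S_t$. So the hash functions are bad with probability at most $T(m+k)2^{-D}\le4T^{-2}$.

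In any case, comparing with the defaults along the path of $o_t$ bounds our loss in one round by $\ln N+O(\ln^2T)$. So bad hash functions contribute $O(\ln^2(NT))$ to the expected regret. Now fix good ones.

**Step 2: cutting time.** Let $\Theta_t:=P_t/u(P_t)$ and $\Theta_0:=0$. Then $\bar P_t$ is proportional to $\mu+\Theta_t$. Its conditional law on a set of items depends only on the restriction of $\Theta_t$ to that set. By the chain rule, the regret is the sum of the regrets at the nodes and leaves of the tree of $h$.

For each such node or leaf, cut time whenever $\Theta_t$ changes on one of its items. On the first piece, which may be empty, the comparator agrees with the default. These pieces cost at most $1/T$ each, and there are at most $2m\le4T$ of them.

There are at most $2M$ pairs $(i,t)$ with $\Theta_t(i)\ne\Theta_{t-1}(i)$. So each depth of the tree has at most $2M$ other pieces. By Lemma 2, the internal nodes cost $O(M\ln^3T)$ in all.

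**Step 3: the leaves.** Consider one of the at most $2M$ remaining pieces at a leaf $C$. Choose $f_r$ injective on the comparator's items in $C$ during that piece. By Lemma 1, comparing with the tree of $f_r$ costs at most $4\ln T$. Within that tree:

- The internal nodes cost $O(D^2\ln^2T)$ together.
- A class with no comparator item costs at most $4\ln T$, since the comparator there is Spike's default.
- In a class with one comparator item $i$, the comparator has the form $p\delta_i+(1-p)\nu$. Lemma 5 applies, because the class, the piece and its substream do not depend on the sieves' coins.

Over all pieces, there are at most $2MD$ applications of Lemma 5. Their values of $n$ sum to at most

$$U:=\sum_{t=1}^T\sum_{i\in S_t}\mathbf 1\big[o_t\ne i,\ h(o_t)=h(i)\big].$$

By Cauchy–Schwarz, their total expected cost is

$$O(\Lambda\ln T)\cdot\big(2MD+\sqrt{2MDU}\big).$$

Pairwise independence of $h$ gives $\mathbb EU\le kT/m$. Apply Jensen's inequality, and use $D=O(\ln T)$ and $\Lambda=O(\ln(NT))$. ∎

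## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 3

We use the following result of Gronemeier [10], proved earlier for one-way protocols in [6].

> Each of $s$ players holds a subset of $\{1,\dots,n\}$. Either the sets are pairwise disjoint, or they share one common element and are otherwise pairwise disjoint. Any randomized blackboard protocol that distinguishes these cases with sufficiently small constant error communicates $\Omega(n/s)$ bits.

Public coins can be removed at a cost of $O(\log(ns))$ bits [19]. Below this cost is $O(b)$.

**The stream.** For a small absolute constant $c$, put

$$K:=\lfloor M/k\rfloor,\qquad T_0:=\lfloor T/K\rfloor,\qquad r:=\max\big(1,\lfloor c\sqrt{T_0/b}\rfloor\big),\qquad g:=\lfloor T_0/r\rfloor.$$

If $r=1$, then $g=T_0\ge k$. If $r\ge2$, then $g\ge rb/(2c^2)\ge2k+2$.

The stream has $K$ periods, each with its own $k$ salient items. A period consists of $r$ blocks of length $g$. Each block contains every salient item of its period once, together with $g-k$ noise items, in uniformly random order. Any rounds left at the end contain noise.

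Each noise item occurs once in the whole stream. All items are named by a uniformly random injection into the $N$ names.

Call an occurrence *foreseen* if the predictor gives it probability above $N^{-2/3}$.

Given the past, the name at a first occurrence is uniform on at least $N-T$ names. So a first occurrence is foreseen with probability at most

$$\frac{N^{2/3}}{N-T}\le2T^{-4/3}. \tag{5}$$

By Jensen's inequality, its expected loss is at least $\ln(N-T)\ge\ln N-2T/N$.

**Claim.** *In each period, the expected fraction of salient occurrences that are foreseen is at most $1/2$.*

For $r=1$ this follows from (5). Let $r\ge2$, and suppose the claim fails in some period. Then a uniformly chosen salient item of that period has a foreseen occurrence with probability above $1/2$.

We build a disjointness protocol with $2r$ players and $n:=r(g-k-1)$. The sets have total size at most $n+2r=r(g-k+1)$. So at least $r$ players have sets of size at most $g-k+1$.

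Each player announces with one bit whether its set is this small. The first $r$ such players each produce one block, as follows. The player:

1. pads its set to size $g-k+1$ with dummy items used nowhere else;
2. adds $k-1$ extra items shared by all the players;
3. shuffles the block.

Public coins supply the names and the earlier periods. The players run the predictor on their blocks in turn, passing its state along. They accept if an occurrence of an element of $\{1,\dots,n\}$ is foreseen. This takes $O(rb)$ bits.

If the sets are disjoint, every such occurrence is a first occurrence. By (5), they accept with probability at most $2T^{-1/3}\le1/4$.

If the sets intersect, the simulated stream has exactly the distribution described above. By symmetry, the common element is a uniformly chosen salient item. So they accept with probability above $1/2$.

A constant number of repetitions makes the error small. The disjointness bound now gives

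$$rb=\Omega(g-k-1)=\Omega(rb/c^2),$$

which is false for small enough $c$. This proves the claim.

**The regret.** In each period let the comparator give PR $1/(2g)$ to each salient item. After the last period let it be empty. It has $kK\le M$ runs in both senses.

Its unallocated mass $u$ satisfies $-\ln u\le k/g$. So its loss on a block is at most

$$k\ln(2T)+(g-k)\ln N+k.$$

By the claim, the predictor's expected loss averages at least $\frac13\ln N$ per salient occurrence. On each noise item it is at least $\ln N-2T/N$. The expected regret is therefore at least

$$Kkr\big(\tfrac13\ln N-\ln(2T)-1\big)-2T^2/N=\Omega(Kkr\ln N),$$

where we used $\ln T\le\frac14\ln N$.

Finally, $Kk\ge M/2$ and $T_0\ge kT/(2M)$. Hence $Kkr=\Omega(M+\sqrt{kMT/b})$. Some fixed stream and its comparator attain at least this average. ∎

### D.2 Proof of Proposition 1

Fix $m+1$ items. In each round, present one that lies outside the SMA's current support. The SMA is deterministic, so this defines a fixed stream. It loses at least $\ln N$ in every round.

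The $k$ most frequent items occur at least $kT/(m+1)$ times in all. Let the comparator give each of them PR $1/(2m+2)$.

On each of these occurrences the comparator gains at least $\ln(N/(2m+2))$ over the SMA. In every other round it loses at most $-\ln\big(1-\frac{k}{2m+2}\big)\le\frac{k}{m+1}$ more than the SMA. Summing over the rounds gives the bound. ∎
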